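# The Price of Bandit Feedback for a Fixed Sequence of Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seldin and Lugosi proved their lower bound for bandits with expert advice on one advice sequence, which may be announced in advance. We determine how large the bandit regret on an announced sequence can be, given the full-information regret on the same sequence. Consider $K$ arms, $T$ rounds, $N\ge KT$ deterministic experts and an oblivious adversary. Among sequences with full-information regret at most $v$, where $v\ge2$, the largest bandit regret is
$$\Theta\left(\min\left\{T,\ \sqrt{KT\ln N},\ \frac{v^2}{\ln v},\ (KTv^2)^{1/3}\right\}\right).$$
For $T\ge K\ln K$, the largest ratio of the two regrets is therefore of order $(KT/\ln(KT))^{1/4}$, and not $\sqrt K$. With two arms and enough experts, a regret of $\sqrt T$ can become $T^{2/3}$, and no more. The upper bound $O((KTv^2)^{1/3})$ also holds for randomized experts.

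## 1. Introduction

In the bandit problem with expert advice (Auer et al., 2002), a forecaster plays one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. It competes with the best of $N$ experts, each of which recommends an arm in every round. The EXP4 algorithm has regret $O(\sqrt{KT\ln N})$. This is the product of the full-information rate $\sqrt{T\ln N}$ and a factor $\sqrt K$, commonly called the price of bandit feedback. Kale (2014) replaced $\ln N$ by $\ln(N/K)$ for $N\ge 2K$.

Seldin and Lugosi (2016) asked whether this product is necessary. They linked independent bandit games on consecutive blocks of rounds and obtained the lower bound $\Omega(\sqrt{KT\ln N/\ln K})$. Kale's bound was later matched for restricted forecasters (Ito, 2024; Cesa-Bianchi et al., 2024). Chase et al. (2025) matched it for all forecasters, using advice that adapts to the forecaster's play.

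The advice of Seldin and Lugosi is a single sequence, and their proof is unaffected if the forecaster knows it beforehand. Their result thus compares two kinds of feedback on the same advice, and the ratio of the two regrets there is of order $\sqrt{K/\ln K}$. We ask how far this comparison can be pushed by choosing another sequence.

Under full information, fixed advice is the setting of static experts, where Rademacher averages govern the regret (Cesa-Bianchi and Lugosi, 1999). If the full-information regret is $v$, the bound of Rakhlin and Sridharan (2016) gives bandit regret $O(\sqrt{KTv})$. Rates of order $T^{2/3}$ appear in related upper bounds (Syrgkanis et al., 2016; Foster and Krishnamurthy, 2018). For a class of policies, the price of bandit feedback is $O(\sqrt{K\ln(KT)})$ (Daniely and Halbertal, 2013). In that result, however, each regret is maximized over all sequences of contexts, so it does not apply to a fixed sequence. Shamir (2015) studied the analogous price in linear optimization.

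We show that a fixed sequence can have a polynomially larger price, and for $N\ge KT$ deterministic experts we find the trade-off up to absolute constants. In particular, if also $T\ge K\ln N$, the worst-case bandit regret $\sqrt{KT\ln N}$ is attained on advice whose full-information regret is only of order $(KT)^{1/4}(\ln N)^{3/4}$. It is not attained on any easier advice. So the product form of the EXP4 bound describes two separate worst cases, and does not hold sequence by sequence.

The construction keeps the blocks of Seldin and Lugosi, but retains only a small random subset of their product set of experts. It also uses a safe arm that reveals nothing, as in apple tasting (Helmbold et al., 2000) and in Erez et al. (2024). Hiding one good expert among random advice goes back at least to Kale (2014).

## 2. Problem Setting

Let $K,T\ge2$. An advice sequence $e$ specifies an arm $e_{h,t}\in\{1,\dots,K\}$ for every expert $h\in\{1,\dots,N\}$ and every round $t$. The forecaster knows all of $e$ before play. The adversary is oblivious: it fixes losses $x_t^a\in\{0,1\}$ in advance. In round $t$ the forecaster chooses an arm $A_t$, possibly at random. Define
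$$B(e)=\inf_A\sup_x\left(\mathbb E\sum_{t=1}^T x_t^{A_t}-\min_h\sum_{t=1}^T x_t^{e_{h,t}}\right),$$
where the infimum is over forecasters that observe only $x_t^{A_t}$. Let $V(e)$ be the same quantity for forecasters that observe the whole vector $x_t$ after round $t$. Then $0\le V(e)\le B(e)\le T$, and duplicating experts changes neither quantity.

We identify expert $h$ with the vector $e_h\in\{0,1\}^{T\times K}$ that marks its recommendations, so that its total loss is $\langle x,e_h\rangle$. A *randomized* expert is a vector in $[0,1]^{T\times K}$ whose rows are probability distributions, and its loss is given by the same formula. Experts are deterministic unless stated otherwise.

Let $\varepsilon$ be an array of independent uniform signs. Against the losses $x=(1-\varepsilon)/2$, every forecaster has expected loss $T/2$. Hence, for deterministic or randomized experts,
$$V(e)\ge\tfrac12\,\mathbb E\max_h\langle\varepsilon,e_h\rangle. \tag{1}$$

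The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3. Main Results

**Theorem 1** *Let $N\ge KT$ and $v\ge2$. Over advice sequences of $N$ deterministic experts,*
$$\max\{B(e):V(e)\le v\}\asymp\Psi:=\min\left\{T,\ \sqrt{KT\ln N},\ \frac{v^2}{\ln v},\ (KTv^2)^{1/3}\right\}.$$

When the number of experts is unrestricted, we can describe all possible pairs of regrets.

**Theorem 2** *Every deterministic advice sequence, with any number of experts, satisfies*
$$V^2\ge c\,B\left(\ln(2+B)+\frac{B^2}{KT}\right). \tag{2}$$
*Conversely, let $1\le v\le b\le T$ and $v^2\ge b\,(\ln(2+b)+b^2/(KT))$. Then some deterministic advice sequence has $B\asymp b$ and $V\asymp v$.*

**Corollary 3** *Let $N\ge KT$. Over advice sequences of $N$ deterministic experts with $V(e)>0$,*
$$\max\frac{B(e)}{V(e)}\asymp\min\left\{\left(\frac{T}{\ln T}\right)^{1/2},\ \left(\frac{KT}{\ln(KT)}\right)^{1/4}\right\}.$$

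**Theorem 4** *Every advice sequence of randomized experts satisfies $B\le C(KTV^2)^{1/3}$.*

If $v^4\ge KT\ln^3(KT)$, the term $v^2/\ln v$ does not affect the order of $\Psi$. In that range Theorem 4 and the EXP4 bound show that Theorem 1 holds for randomized experts too.

## 4. Proofs of the Main Results

We use three known results. The last two are presented in Talagrand (2021).

**Theorem 5 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012)** *With $K$ arms, $T$ rounds and $N$ deterministic or randomized experts, EXP4 has expected regret at most $\sqrt{2KT\ln N}$.*

**Theorem 6 (Talagrand's Sudakov minoration for Bernoulli processes)** *If $u_1,\dots,u_M\in[-1,1]^d$ have pairwise Euclidean distances at least $a$, then $\mathbb E\max_i\langle\varepsilon,u_i\rangle\ge c\min\{a\sqrt{\ln M},\,a^2\}$.*

**Theorem 7 (Bednorz and Latała, 2014, with the majorizing measure theorem)** *Let $u_1,\dots,u_N\in\mathbb R^d$ and $r=\mathbb E\max_h\langle\varepsilon,u_h\rangle$. There are finite decompositions $u_h=z+s_h+\sum_{j\ge1}w_{h,j}$, with $z$ independent of $h$, such that*
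$$\|s_h\|_1\le Cr,\qquad \sum_{j\ge1}2^{j/2}\|w_{h,j}\|_2\le Cr.$$
*For each $j$, the vectors $w_{1,j},\dots,w_{N,j}$ take at most $2^{2^{j+1}}$ values.*

Indeed, the theorem of Bednorz and Latała provides the vectors $s_h$ and bounds the Gaussian width of $\{u_h-s_h\}$ by $Cr$. The $w_{h,j}$ are the links of a generic chaining for that set.

### 4.1 The construction

**Lemma 8** *Let $n$ be an integer with $8\le n\le T/2000$, and put*
$$m=\left\lceil\frac{404\,n^2}{KT}\right\rceil,\qquad N_0=\left\lceil 22\cdot10^m\,n\ln(10n)\right\rceil.$$
*There is a deterministic advice sequence with $N_0$ experts such that*
$$\frac n8\le B\le n,\qquad V^2\le4n\ln N_0\le Cn\left(\ln n+\frac{n^2}{KT}\right).$$

**Proof.** *The advice.* Note that $m\le n/8+0.101n\le n/4$. Let $q=\lceil100n/m\rceil$, so that $q\le100n$ and $q\le101n/m$. Call arm 1 *safe*. Form $n$ consecutive blocks of $\lceil q/(K-1)\rceil$ rounds each. They fit in the horizon, since their total length is at most
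$$n+\frac{2nq}{K}\le n+\frac{202n^2}{mK}\le n+\frac T2\le T.$$
In each block, designate $q$ pairs $(t,a)$ with $a\ne1$ as *cells*. Each expert owns one cell in every block, and several experts may own the same cell. An expert that owns $(t,a)$ recommends $a$ in round $t$. In all its other rounds it recommends the safe arm.

We claim that ownership can be assigned with the following property.

> (P) For every set $S$ of at most $n$ cells, at most $10^{-m}N_0$ experts own $m$ or more cells of $S$.

It suffices to consider $|S|=n$. Choose the cell of each expert in each block uniformly and independently. A given expert owns at least $m$ cells of $S$ with probability at most
$$\binom nm q^{-m}\le\left(\frac{\mathrm e\,n}{mq}\right)^m\le30^{-m}.$$
Put $Y=10^{-m}N_0\ge22n\ln(10n)$. By the Chernoff bound, the probability that at least $Y$ experts do so is at most
$$\left(\frac{\mathrm e\,30^{-m}N_0}{Y}\right)^Y\le\left(\frac{\mathrm e}3\right)^Y<(10n)^{-2n}.$$
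There are at most $(nq)^n\le(10n)^{2n}$ sets $S$. So an assignment satisfying (P) exists, and we fix one.

*Upper bounds.* Always playing the safe arm gives $V\le B\le n$. This proves $V^2\le 4n\ln N_0$ when $\ln N_0>n/4$.

Otherwise, use the Prod forecaster of Cesa-Bianchi et al. (2007) with $\eta=\sqrt{(\ln N_0)/n}\le1/2$. Put $g_{h,t}=x_t^1-x_t^{e_{h,t}}$. In round $t$, follow expert $h$ with probability proportional to $\prod_{s<t}(1+\eta g_{h,s})$. Let $\bar g_t$ be the mean of $g_{h,t}$ under this distribution. Since $u-u^2\le\ln(1+u)\le u$ for $u\ge-1/2$, every $h$ satisfies
$$\eta\sum_t g_{h,t}-\eta^2\sum_tg_{h,t}^2-\ln N_0\le\ln\left(\frac1{N_0}\sum_{h'}\prod_t(1+\eta g_{h',t})\right)\le\eta\sum_t\bar g_t.$$
As $\sum_tg_{h,t}^2\le n$, the regret is at most $\eta n+(\ln N_0)/\eta=2\sqrt{n\ln N_0}$.

*Lower bound.* Under $P_0$, let the losses be independent Bernoulli variables, with mean $1/2$ on the safe arm and $3/4$ on all other arms. Under $P_h$, lower the mean to $1/4$ on the $n$ cells owned by $h$.

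Fix a bandit forecaster. Call a round *exploratory* if it does not play the safe arm. Let $X$ be the number of exploratory rounds, and let $H$ be the number of rounds in which it plays a cell of $h$. Under $P_h$, expert $h$ has expected loss $T/2-n/4$, and the forecaster has expected loss $T/2+\mathbb E_h[X-2H]/4$. The expected regret is therefore at least
$$\tfrac14\,\mathbb E_h\big[(n-H)+(X-H)\big], \tag{3}$$
where both terms in parentheses are nonnegative.

Let $E_h$ be the event that at least $m$ of the first $n$ exploratory rounds play cells of $h$. If there are fewer than $n$ exploratory rounds, we use all of them. Suppose that $E_h$ fails. If $X\le n$, then $n-H>n-m$. If $X>n$, then $X-H>n-m$. Thus (3) is at least $(n-m)(1-P_h(E_h))/4$.

The event $E_h$ is decided when the $m$-th cell of $h$ is played. Each such play multiplies the likelihood ratio of $P_h$ to $P_0$ by at most 3, and other plays leave the ratio unchanged. Hence $P_h(E_h)\le3^mP_0(E_h)$. By (P), on every trajectory at most $10^{-m}N_0$ of the events $E_h$ occur. Therefore
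$$\frac1{N_0}\sum_hP_h(E_h)\le\left(\frac3{10}\right)^m\le\frac3{10}.$$
Averaging (3) over $h$ gives $B\ge\frac14\cdot\frac{3n}4\cdot\frac7{10}\ge\frac n8$. ■

### 4.2 Deterministic experts

**Proof of Theorem 2.** The distance between two experts is the number of rounds in which they disagree. By (1) and Theorem 6, if $M\ge2$ experts have pairwise distances at least $\rho\ge1$, then
$$V^2\ge c\rho\min\{\rho,\ln M\}. \tag{4}$$
If $B>0$, some two experts disagree, and (4) gives $V\ge c$. So we may assume $B\ge2$.

Take a maximal family of experts with pairwise distances greater than $B/2$, and let $M$ be its size. Every expert is within distance $B/2$ of a member. Running EXP4 on the family gives
$$B\le B/2+\sqrt{2KT\ln M}.$$
Thus $M\ge2$ and $\ln M\ge B^2/(8KT)$. Since $B\ge B^2/(KT)$, inequality (4) with $\rho=B/2$ yields $V^2\ge cB^3/(KT)$.

For the logarithmic term, let $D$ be the largest distance within the family. If $D\ge B^{3/2}$, then (4) applied to two experts gives $V^2\ge cB^{3/2}\ge cB\ln(2+B)$.

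Suppose that $D<B^{3/2}$. The members of the family are unanimous in all but at most $MD$ rounds, and they recommend at most $M$ arms in any round. Follow their advice when it is unanimous. In the remaining rounds, run EXP4 on the recommended arms. This gives
$$B/2\le\sqrt{2M^2D\ln M}\le\sqrt{2M^3B^{3/2}}.$$
Hence $(2M)^3\ge\sqrt B$, and since $M\ge 2$ we get $\ln M\ge(\ln B)/12$. Now (4) gives $V^2\ge cB\ln(2+B)$, which completes the proof of (2).

For the converse, we link two games as Seldin and Lugosi do. Let $u=\lceil v/2\rceil$ and $n=\lfloor b/6000\rfloor$.

- On the first $T-u\ge T/3$ rounds, use Lemma 8 with this horizon. Then $B\asymp b$ and $V\le Cv$ on this part. If $n<8$, use a single expert instead; in that case $b\le C$.
- On the last $u$ rounds, use all $2^u$ sequences of arms 1 and 2. Then $u/2\le V\le B\le u$ on this part. For the lower bound, give loss zero in each round to a random one of these two arms, and loss one to all others.

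Take all concatenations as experts. Under either kind of feedback, the regret is at most the sum of the regrets of the two parts, because the forecaster can play them separately. It is at least the larger of the two, because the adversary can use zero losses on one part. Hence $B\asymp b$ and $V\asymp v$. ■

**Proof of Theorem 1.** Suppose that $V(e)\le v$. We have $B\le T$, and $B\le\sqrt{2KT\ln N}$ by Theorem 5. Inequality (2) gives $B\le C(KTv^2)^{1/3}$. If $B\ge v$, it also gives $B\le Cv^2/\ln v$, and this bound is immediate if $B<v$. Thus $B\le C\Psi$.

For the lower bound, let $n=\lfloor\delta\Psi\rfloor$ with a small absolute constant $\delta\le1/2000$. If $n<8$, then $\Psi\le8/\delta$. Two experts that disagree in exactly one round have $B=V=1/2$, which suffices.

Otherwise, apply Lemma 8. The definition of $\Psi$ gives $n\ln n\le3\delta v^2$ and $n^3/(KT)\le\delta^3v^2$. Hence $V^2\le C\delta v^2\le v^2$ for small $\delta$.

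It remains to count the experts. We have $m\le1+404\delta^2\ln N$, so $10^m\le10N^{1/4}$ for small $\delta$. Since $KT\le N$, we also have $n\le\delta\sqrt{N\ln N}$. Therefore
$$N_0\le C\delta N^{3/4}(\ln N)^{3/2}\le N$$
for small $\delta$. After duplicating experts, we have $N$ of them and $B\ge n/8\ge c\Psi$. ■

**Proof of Corollary 3.** By (2),
$$(B/V)^2\le C\min\left\{\frac B{\ln(2+B)},\ \frac{KT}B\right\}.$$
The first term increases with $B$ and is at most $T/\ln T$. Let $b_*=\sqrt{KT\ln(KT)}$. Use the first term when $B\le b_*$ and the second when $B>b_*$. In both cases $(B/V)^2\le C\sqrt{KT/\ln(KT)}$.

Conversely, let $b=\min\{T,b_*\}$ and $v^2=4b\ln(2+b)$. We have $b^2\le CKT\ln(2+b)$. This is clear if $b=b_*$ or $T\le K$, and otherwise it follows from $\ln(KT)\le2\ln T=2\ln b$. Hence $\Psi\ge cb$, and Theorem 1 provides advice with $B/V\ge c\sqrt{b/\ln(2+b)}$. This advice has $V>0$ by (2). ■

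### 4.3 Randomized experts

The argument above used the fact that squared Euclidean distance and $\ell_1$ distance coincide for deterministic experts. For randomized experts we replace the single covering by chaining. We work in a Bayesian game, following Bubeck et al. (2015), with a form of posterior sampling (Russo and Van Roy, 2016).

**Proof of Theorem 4.** We show that for every $\gamma\in(0,1]$,
$$B\le\gamma T+CV\sqrt{K/\gamma}. \tag{5}$$
If $B>0$, taking $\gamma=B/(2T)$ then proves the theorem. Put $\kappa=\gamma/K$.

*Decomposition.* Apply Theorem 7 to the vectors $e_h$. By (1), $r\le2V$. For $w=w_{h,j}\neq0$, obtain $\bar w$ by setting to zero all entries larger in absolute value than $\lambda=\sqrt\kappa\,2^{-j/2}\|w\|_2$. For $w=0$, let $\bar w=0$. Then
$$\|w-\bar w\|_1\le\|w\|_2^2/\lambda=2^{j/2}\|w\|_2/\sqrt\kappa.$$
Writing $f_h=\sum_j\bar w_{h,j}$, we obtain
$$e_h=z+\bar s_h+f_h,\qquad\|\bar s_h\|_1\le CV/\sqrt\kappa. \tag{6}$$

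*The forecaster.* Both players have finitely many pure strategies. By the minimax theorem, it suffices to bound the expected regret when $x$ has an arbitrary known distribution. Let $h^*$ be a best expert, chosen as a function of $x$.

In each round, independently of everything else, the forecaster explores with probability $\gamma$ by playing a uniformly random arm. Let $\xi_{t,a}$ indicate that it explores arm $a$ in round $t$, so that $\mathbb E\xi_{t,a}=\kappa$. Let $\mathcal G_t$ be generated by the variables $\xi_{s,a}$ and $\xi_{s,a}x_s^a$ with $s\le t$. When it does not explore, the forecaster draws an arm from the distribution $\mathbb E[e_{h^*,t}\mid\mathcal G_{t-1}]$.

Define arrays $d$ and $y$ by
$$d_{t,a}=x_t^a-\mathbb E[x_t^a\mid\mathcal G_{t-1}],\qquad y_{t,a}=\frac{\xi_{t,a}x_t^a}\kappa-\mathbb E[x_t^a\mid\mathcal G_{t-1}].$$
The expected regret is at most
$$\gamma T+\sum_t\mathbb E\big\langle x_t,\ \mathbb E[e_{h^*,t}\mid\mathcal G_{t-1}]-e_{h^*,t}\big\rangle=\gamma T-\mathbb E\langle d,e_{h^*}\rangle.$$
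We have $\mathbb Ed=0$ and $\|d\|_\infty\le1$. Since $\xi$ is independent of $x$, we also have $\mathbb E\langle d,f_{h^*}\rangle=\mathbb E\langle y,f_{h^*}\rangle$. By (6), the expected regret is at most
$$\gamma T+CV/\sqrt\kappa+\mathbb E\max_h\langle-y,f_h\rangle. \tag{7}$$

*Chaining.* Fix $j$ and a nonzero value $w$ of $w_{h,j}$. Put
$$\theta=\frac{\sqrt\kappa\,2^{j/2}}{\|w\|_2},\qquad Z_t=\frac1\kappa\sum_a\xi_{t,a}x_t^a\bar w_{t,a}.$$
Then $Z_t$ is $\mathcal G_t$-measurable and $\langle y_t,\bar w_t\rangle=Z_t-\mathbb E[Z_t\mid\mathcal G_{t-1}]$. At most one $\xi_{t,a}$ is nonzero in each round. Hence $|\theta Z_t|\le1$ and $\mathbb E[Z_t^2\mid\mathcal G_{t-1}]\le\|w_t\|_2^2/\kappa$. Applying $\mathrm e^u\le1+u+u^2$, valid for $|u|\le1$, round by round gives
$$\mathbb E\exp\big(\theta\langle-y,\bar w\rangle\big)\le\exp\big(\theta^2\|w\|_2^2/\kappa\big)=\exp(2^j).$$
By Markov's inequality,
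$$\Pr\left(\langle-y,\bar w\rangle>u\,2^{j/2}\|w\|_2/\sqrt\kappa\right)\le\exp\big((1-u)2^j\big).$$
Take a union bound over $j\ge1$ and the at most $\exp(2\cdot2^j)$ values of $w$. For $u\ge4$, the total failure probability is at most $\sum_{j\ge1}\exp((3-u)2^j)\le\mathrm e^{3-u}$. Outside this event, summing over $j$ shows that $\langle-y,f_h\rangle\le CuV/\sqrt\kappa$ for every $h$. Integrating over $u$ bounds the last term of (7) by $CV/\sqrt\kappa$. This proves (5). ■

## 5. Discussion

For announced deterministic advice, we have determined up to absolute constants which pairs of bandit and full-information regrets can occur. Uniform exploration, used in (5), is usually regarded as wasteful. Lemma 8 shows that its rate $(KTV^2)^{1/3}$ cannot be improved as a function of $K$, $T$ and $V$, provided that $V^4\ge KT\ln^3(KT)$ and the rate is at most $T$. This limit holds for all forecasters, whatever their running time.

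Three questions remain open. Theorem 1 assumes $N\ge KT$, and we do not determine the trade-off for fewer experts, although (2) still holds. For randomized experts we have a matching bound only when $v^4\ge KT\ln^3(KT)$. Finally, Theorem 2 shows that $V(e)$ does not determine $B(e)$, and it would be interesting to find a geometric quantity of the advice that does.
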